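# Counting Disjoint Paths with 2-FWL GNNs: A Factor-Two Barrier and a Constant-Factor Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-Sparsify keeps the 3-node interactions of a 2-FWL graph neural network only inside biconnected components, on the grounds that they serve to detect multiple internally disjoint paths. We determine, up to a constant factor, how well they can count such paths. Let $\kappa(u,v)$ be the maximum number of internally disjoint $u$–$v$ paths. We construct biconnected $n$-node graphs in which two non-adjacent pairs have the same 2-FWL color at every depth, while their values of $\kappa$ differ by a factor of $2-O(1/\log n)$. We then prove that, in undirected graphs, the stable color of a non-adjacent pair always determines $\kappa$ within a factor of $16$. This guarantee needs only subgraph-GNN refinement, run to convergence, followed by **one** round of joint 3-node interactions. Without that round the worst-case gap is quadratic: equal colors imply $\kappa'\le 2\kappa^2$, and this is tight up to the constant. On directed graphs, even full 2-FWL gives no constant factor.

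## 1 Introduction

Graph neural networks (GNNs) modeled on the 2-dimensional Folklore Weisfeiler–Leman test (2-FWL) store a state for every node pair. They update $(u,v)$ by reading the states of $(u,t)$ and $(t,v)$ together, for every node $t$ (Maron et al. 2019). These *joint* 3-node interactions are responsible for the cubic cost of a layer.

Co-Sparsify (Chen et al. 2026a) discards the interactions whose three nodes do not share a biconnected component. Its justification comes from Menger's theorem. Inside such a component, two nodes are linked by at least two internally disjoint paths, and Lemma 1 of that paper credits 3-node interactions with detecting this path multiplicity. A natural way to extend the method is to replace two paths by $c$ paths. This raises a question that the lemma leaves open: **how accurately do 3-node interactions count disjoint paths, and how many rounds of them does it take?**

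The difficulty is that a minimum separator can depend on both endpoints. The pair $(u,v)$ learns how each single node relates to $u$ and $v$, but it need not learn how these relations are correlated between neighboring nodes. We show that hidden correlations can almost halve the number of disjoint paths. We also show that in undirected graphs they never cost more than a constant factor.

Table 1 lists the results. It compares two non-adjacent pairs that a model cannot tell apart, with path counts $\kappa\le\kappa'$.

| Model | Always | Examples |
|---|---|---|
| Subgraph refinement, no joint round | $\kappa'\le 2\kappa^2$ | $\kappa\le 6k,\ \kappa'\ge k^2$ |
| Subgraph refinement, then one joint round | $\kappa'\le16\kappa$ | $\kappa'\ge(2-\varepsilon)\kappa$ |
| Stable 2-FWL | $\kappa'\le16\kappa$ | $\kappa'\ge(2-\varepsilon)\kappa$ |
| Stable 2-FWL, directed graphs | not studied | $\kappa=2k,\ \kappa'=k^2$ |

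*Table 1: What a pair color reveals about disjoint paths. The parameter $k$ is unbounded, and $\varepsilon>0$ is arbitrary.*

The contributions are:

- **A factor-two barrier.** No 2-FWL GNN, dense or Co-Sparsified, estimates $\kappa$ within a factor below $2$ (Theorem 5). The same examples show that the level-$c$ version of the Co-Sparsify rule is not bounded by 2-FWL for infinitely many $c$ (Corollary 6).
- **A constant-factor guarantee.** One joint round after subgraph refinement gives a factor of $16$ for non-adjacent pairs in undirected graphs (Theorem 7).
- **Necessity of the hypotheses.** Without the joint round the gap is exactly quadratic in order (Theorem 8). With directed edges it is at least quadratic (Theorem 9).

## 2 Preliminaries

**Notation.** Graphs $G=(V,E)$ are finite and simple, with $n$ nodes and $m$ edges. They are undirected unless stated otherwise. Our examples use no node or edge features. We write $N(v)$ for the neighbors of $v$, $N[A]$ for a set $A$ together with its neighbors, and $\partial A=N[A]\setminus A$. Multisets are written $\{\!\{\cdot\}\!\}$.

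**Graph Connectivity.** For $u\ne v$, let $\kappa_G(u,v)$ be the maximum number of internally disjoint $u$–$v$ paths. For node sets $X,Y$, let $\kappa_G(X,Y)$ be the maximum number of node-disjoint paths from $X$ to $Y$, with one-node paths allowed.

A *separation* is a partition $V=L\sqcup S\sqcup R$ with no edge between $L$ and $R$. We use Menger's theorem (1927) in two forms:

- For non-adjacent $u,v$, some separation has $u\in L$, $v\in R$ and $|S|=\kappa(u,v)$.
- For any $X,Y$, some separation has $X\subseteq L\cup S$, $Y\subseteq R\cup S$ and $|S|=\kappa(X,Y)$.

**Equitable Partitions.** A partition of $V$ into *cells* is *equitable* if, for all cells $C,C'$, every node of $C$ has the same number of neighbors in $C'$. Two cells, possibly equal, are *joined* if this number is positive. We will use the following consequence.

> **(U)** If $C$ and $C'$ are joined and $(z,z')$ is a uniformly random adjacent pair in $C\times C'$, then $z$ is uniform in $C$ and $z'$ is uniform in $C'$.

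**2-FWL GNNs.** The initial color $\chi^0(u,v)$ records equality and adjacency (in both directions, for directed graphs). The update is

$$\chi^{l+1}(u,v)=\Big(\chi^l(u,v),\ \{\!\{(\chi^l(u,t),\chi^l(t,v)) : t\in V\}\!\}\Big).$$

The *stable color* $\chi(u,v)$ is the sequence of all these colors, so it can be compared across graphs. Two graphs are *2-FWL-equivalent* if their multisets of stable colors agree. Every pair representation in a 2-FWL GNN is a function of $\chi$.

**Subgraph Refinement.** As the model without joint interactions we use all eight aggregations of Zhang et al. (2023a). Set $\psi^0=\chi^0$. The color $\psi^{l+1}(u,v)$ lists $\psi^l(u,v)$, $\psi^l(v,u)$, $\psi^l(u,u)$, $\psi^l(v,v)$ and the four multisets

$$\{\!\{\psi^l(u,t):t\in N(v)\}\!\},\qquad \{\!\{\psi^l(t,v):t\in N(u)\}\!\},$$

$$\{\!\{\psi^l(u,t):t\in V\}\!\},\qquad \{\!\{\psi^l(t,v):t\in V\}\!\}.$$

Write $\psi$ for the stable color. By induction on walk length, it determines the relative random walk probability (RRWP) encoding of every order. It also subsumes the 2-node interactions of Co-Sparsify. Adding *one joint round* gives

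$$\omega(u,v)=\Big(\psi(u,v),\ \{\!\{(\psi(u,t),\psi(t,v)):t\in V\}\!\}\Big).$$

Each of these operations can be read from a stable 2-FWL color, so $\chi$ determines $\omega$.

For a pair $(u,v)$, let $\mathcal P_u$ be the partition of $V$ by the value of $\psi(u,\cdot)$, and let $\mathcal Q_v$ be the partition by $\psi(\cdot,v)$. Both are equitable, with $\{u\}\in\mathcal P_u$ and $\{v\}\in\mathcal Q_v$. For each partition separately, $\psi(u,v)$ determines the cell sizes, which cells are joined, and which cells contain $u$ and $v$. The color $\omega(u,v)$ also determines all intersection sizes $|P\cap Q|$ with $P\in\mathcal P_u$ and $Q\in\mathcal Q_v$.

**Problem Setup.** A coloring *estimates $\kappa$ within a factor $\rho$* if some function $\widehat\kappa$ of the pair color satisfies $\kappa\le\widehat\kappa\le\rho\kappa$ on all non-adjacent pairs of all graphs. We seek the least such $\rho$.

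## 3 Related Work

**Connectivity and the WL hierarchy.** Zhang et al. (2023b) introduced biconnectivity as a measure of GNN expressivity. Kiefer and Neuen (2019) proved that 2-FWL detects separating pairs and implicitly computes the triconnected decomposition. They also proved that $k$-FWL detects separators of size $k$ for $k\ge2$. These are the closest earlier results, and for 2-FWL they concern separators of at most two nodes. Fürer (2017) and Arvind et al. (2020) study counts of paths and cycles of fixed length, with no disjointness requirement.

**Connectivity-guided GNNs.** Chen et al. (2026b) extend Co-Sparsify from cut nodes to separating pairs. Chen et al. (2025) supply local-connectivity information to 2-FWL GNNs as an input encoding.

**Association schemes.** The conjectures of Godsil and Brouwer concern the global connectivity of a single color class in an association scheme. See Sun, Yang, and Xu (2025) and arXiv:2612.46606 for recent work. We study a prescribed pair in an arbitrary graph.

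**Borrowed techniques.** Our 2-FWL examples use parity twists in the tradition of Cai, Fürer, and Immerman (1992). Lemma 1 is standard averaging over an equitable partition (see Grohe et al. 2014), followed by threshold rounding. Lemma 2 uses size-penalized cuts, as in parametric flow (Gallo, Grigoriadis, and Tarjan 1989). The recursion in Lemma 3 is inspired by the peeling procedure of Barenboim and Elkin (2010).

**Position of this work.** Averaging alone shows that marking *both* endpoints determines $\kappa$ exactly. That is within the power of 3-FWL. We know of no earlier approximation guarantee or approximation barrier for $\kappa$ under 2-FWL.

## 4 Method

We develop two tools, one that transfers cuts between graphs and one that hides correlations. Proofs are sketched here and given in full in Appendix A.

### 4.1 Cuts and Equitable Partitions

Fix an equitable partition. For $A\subseteq V$ and $\theta\in(0,1]$, let $A_\theta$ be the union of the cells $C$ with $|A\cap C|\ge\theta|C|$.

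**Lemma 1 (Averaging).** *We have $N[A_\theta]\subseteq (N[A])_\theta$. For uniform $\theta$, we have $\mathbb E|A_\theta|=|A|$ and $\mathbb E|\partial A_\theta|\le|\partial A|$.*

*Proof sketch.* By (U), the density of $A$ in a cell is at most the density of $N[A]$ in any joined cell.

Averaging around $u$ may destroy a $u$–$v$ cut, because $v$ is averaged with the rest of its cell. The next lemma bounds the loss.

**Lemma 2 (One-Sided Cuts).** *Let $u,v$ be distinct and non-adjacent, and put $s=\kappa(u,v)$. Let $\mathcal P,\mathcal Q$ be equitable, with $\{u\}\in\mathcal P$ and $\{v\}\in\mathcal Q$. Then some union $A$ of $\mathcal P$-cells satisfies*

$$u\in A,\qquad v\notin N[A],\qquad |\partial A|\le2s^2,$$

*or the same holds with $(u,\mathcal P)$ and $(v,\mathcal Q)$ exchanged.*

*Proof sketch.* Around each endpoint, minimize $|\partial A|+\eta|A|$. For a suitable $\eta$, the two minimizers cannot both contain both endpoints. This gives either a small cut or a small cell containing an endpoint.

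To do better, a cut must use both partitions at once. Define the *relaxation* $\widehat G$ of $G$ with respect to $\mathcal P,\mathcal Q$ on the same node set. Two distinct nodes are adjacent in $\widehat G$ when their $\mathcal P$-cells are joined in $G$ and their $\mathcal Q$-cells are joined in $G$. Thus $\widehat G$ contains $G$, and it may be far denser.

**Lemma 3 (Relaxation).** *Let $\mathcal P,\mathcal Q$ be equitable partitions of an undirected graph $G$. Let $X$ be a union of $\mathcal P$-cells and $Y$ a union of $\mathcal Q$-cells. Then*

$$\kappa_{\widehat G}(X,Y)\le16\,\kappa_G(X,Y).$$

*Proof sketch.* View each node as a contest between its two cells, decided by a minimum separation. Cells are gradually eliminated unless their wins against surviving cells outnumber their losses three to one. Comparing the elimination times of a node's two cells gives a fractional separator of $\widehat G$. The uncertainty caused by the original separator shrinks geometrically as it spreads.

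### 4.2 Hidden-Shift Construction

The construction takes the following data:

- a finite $\mathbb F_2$-vector space $\Delta=\bigoplus_{e\in I}\Delta_e$ and a subspace $K\le\Delta$;
- a *template* graph $T$, with some nodes designated as *entries* and some as *exits*;
- a *view* $I_a\subseteq I$ for each template node $a$.

Write $x|_a$ for the restriction of $x\in\Delta$ to $I_a$. The *lift* $G$ has terminal nodes $U=\{u_x:x\in\Delta\}$ and $W=\{v_y:y\in\Delta\}$. Its inner nodes are the triples $(a,r,\sigma)$ with $a\in V(T)$, $r\in K$ and $\sigma\in\bigoplus_{e\in I_a}\Delta_e$. Edges run

1. from $u_x$ to $(a,r,x|_a)$, for every entry $a$;
2. from $(a,r,\sigma)$ to $(b,r,\sigma')$, when $ab\in E(T)$ and $\sigma,\sigma'$ agree on $I_a\cap I_b$;
3. from $(b,r,(y+r)|_b)$ to $v_y$, for every exit $b$.

If $T$ is directed, these edges are directed as written. For $d\in\Delta$, the graph $G^d$ is $G$ with the additional edges $u_xv_y$ for all $x+y\in d+K$.

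Call $\tau\in\Delta$ *hidden* if, for every template node $a$, some vector in $\tau+K$ vanishes on $I_a$.

**Lemma 4 (Hidden Shifts).** *If $\tau$ is hidden, then $\chi_G(u_0,v_0)=\chi_G(u_0,v_\tau)$, and the graphs $G^0$ and $G^\tau$ are 2-FWL-equivalent.*

*Proof sketch.* A triple that meets both $U$ and $W$ contains at most one inner node. The shift can be moved outside that node's view.

### 4.3 Expressive Power Study

**Theorem 5 (Factor-Two Barrier).** *Let $h\ge3$ and $M=2\cdot4^h$.*

*(a) There is a biconnected graph on $\Theta(16^h)$ nodes with non-adjacent pairs $(u,v)$ and $(u,v')$ of the same stable 2-FWL color such that*

$$\kappa(u,v)\le M(h/2+2),\qquad \kappa(u,v')\ge M(h+1).$$

*(b) There are two biconnected 2-FWL-equivalent graphs on $\Theta(16^h)$ nodes such that $\max_{uv\in E}\kappa(u,v)$ is at most $M(h/2+2)$ in the first and at least $M(h+1)$ in the second.*

*The ratio of these bounds is $2-6/(h+4)$. Hence 2-FWL does not estimate $\kappa$ within any factor below $2$.*

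*Proof sketch.* Each endpoint selects a binary subtree in each of many 4-ary trees. For one pair, the two subtrees intersect in a path, and every node of it carries a route. For the other pair, they intersect in a complete binary tree of the same average size, whose bottom level blocks all routes.

Co-Sparsify retains every triple of a biconnected graph. The barrier therefore applies to it at every width and depth, with RRWP of any order.

Define the *level-$c$ rule* to keep all 2-node interactions, and to keep a triple of distinct nodes when each two of them have $\kappa\ge c$. On connected graphs, level $2$ is Co-Sparsify.

**Corollary 6 (Higher Levels).** *For infinitely many $c$, refinement under the level-$c$ rule distinguishes two biconnected graphs that are 2-FWL-equivalent.*

So the equivalence with 2-FWL stated by Chen et al. (2026a) cannot extend to all levels. The choice of triples can itself carry information that 2-FWL lacks.

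The next theorem shows that the barrier is optimal up to a constant.

**Theorem 7 (One Joint Round).** *There is a function $\widehat\kappa$ of $\omega(u,v)$, and hence of $\chi(u,v)$, such that in every undirected graph*

$$\kappa(u,v)\le\widehat\kappa\le16\,\kappa(u,v)$$

*for all distinct non-adjacent $u,v$. For adjacent $u,v$, the same holds with upper bound $16\kappa(u,v)+15$.*

*Proof sketch.* The color $\omega(u,v)$ determines the relaxation with respect to $\mathcal P_u,\mathcal Q_v$. Take $\widehat\kappa=\kappa_{\widehat G}(u,v)$ and apply Lemma 3.

**Theorem 8 (No Joint Round).**

*(a) If two non-adjacent pairs in undirected graphs have the same color $\psi$, their path counts satisfy $\kappa'\le2\kappa^2$.*

*(b) For every $k\ge2$, some biconnected graph on $\Theta(k^3)$ nodes has two non-adjacent pairs with the same color $\psi$ and with $\kappa\le6k$ and $\kappa'\ge k^2$.*

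*Proof sketch.* Part (a) transfers the cut from Lemma 2. In part (b), each endpoint has a wide connection to half of the gadgets and a narrow connection to the others. Only a joint round can tell whether the two halves coincide.

**Theorem 9 (Directed Graphs).** *For every power of two $k\ge2$, some acyclic directed graph has two non-adjacent pairs with the same stable 2-FWL color, whose maximum numbers of internally disjoint directed paths are $2k$ and $k^2$.*

*Proof sketch.* A hidden shift turns $k$ bipartite graphs with perfect matchings into $k$ double stars.

### 4.4 Computational Efficiency

A round of subgraph refinement uses $O(n(n+m))$ messages. The joint round in Theorem 7 uses $n$ interactions per queried pair and is performed once. If $u$ and $v$ share no biconnected component, then $\kappa(u,v)\le1$. Otherwise every $u$–$v$ path stays in their common component, and the whole computation can be restricted to it.

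By Theorem 5, all further joint rounds together can improve the worst-case factor from $16$ to no less than $2$. These statements concern what a network can represent. They do not give a faster maximum-flow algorithm.

## 5 Limitations, Future Work, and Conclusions

**Limitations:** We place the optimal factor for 2-FWL in $[2,16]$ but do not determine it. The examples have large degree, so they establish no barrier for molecular graphs. The upper bounds assume injective refinement run to convergence. We make no claims about training.

**Future Work:** Is the optimal factor exactly $2$? It also remains to find the least $c$ for which 2-FWL cannot decide whether $\kappa(u,v)\ge c$.

**Conclusions:** The link between 3-node interactions and disjoint paths that motivates Co-Sparsify holds at every level of connectivity, in an approximate form. On undirected graphs, one joint round reduces a quadratic uncertainty to a constant factor, and no number of rounds reduces that factor below two.

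## Appendix A: Proofs of Lemmas and Theorems

### Detailed Proof of Lemma 1

Let $C\subseteq A_\theta$ be a cell and let $C'$ be joined to it. Choose $(z,z')$ as in (U). If $z\in A$, then $z'\in N[A]$. Hence $N[A]$ has density at least $\theta$ in $C'$. Together with $A_\theta\subseteq(N[A])_\theta$, this proves the inclusion.

A cell $C$ lies in $A_\theta$ with probability $|A\cap C|/|C|$, so $\mathbb E|A_\theta|=|A|$. Applying this identity also to $N[A]$ gives $\mathbb E|\partial A_\theta|\le|N[A]|-|A|=|\partial A|$. ∎

### Detailed Proof of Lemma 2

Fix a separation $(L,S,R)$ with $u\in L$, $v\in R$ and $|S|=s$. For $\eta\ge0$ and $w\in\{u,v\}$, put

$$f_\eta(A)=|\partial A|+\eta|A|,\qquad g_w(\eta)=\min_{A\ni w}f_\eta(A).$$

Each $g_w$ is continuous, with $g_w(0)=0$ and $g_w(\eta)\ge\eta$. Choose $\eta>0$ such that $\max\{g_u(\eta),g_v(\eta)\}=2s+1$.

Since $\{u\}$ is a cell of $\mathcal P$, the condition $u\in A$ implies $u\in A_\theta$ for every $\theta$. By Lemma 1, the minimum $g_u(\eta)$ is therefore attained by a union $A_u$ of $\mathcal P$-cells. Choose a union $A_v$ of $\mathcal Q$-cells in the same way. As $\eta>0$, both boundaries have size at most $2s$.

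**Case 1: $v\notin N[A_u]$.** Take $A=A_u$ and use $2s\le2s^2$.

**Case 2: $v\in\partial A_u$.** The set $\partial A_u$ is a union of $\mathcal P$-cells, so the cell of $v$ has at most $2s$ nodes. In particular, $s\ge1$. Since $v\notin N[L]$, the density of $N[L]$ in this cell is at most $1-1/(2s)$. By Lemma 1, $v\notin N[L_\theta]$ whenever $\theta>1-1/(2s)$. These values of $\theta$ have probability $1/(2s)$, and $\mathbb E|\partial L_\theta|\le s$. One of them therefore has $|\partial L_\theta|\le2s^2$, and we take $A=L_\theta$.

The case $u\notin A_v$ is symmetric to these two.

**Case 3: $v\in A_u$ and $u\in A_v$.** Then $g_u(\eta)=g_v(\eta)=2s+1$. Write $A=A_u$. We have $\partial(A\cap L)\subseteq S\cup(\partial A\cap L)$, and likewise for $R$. Since $u\in A\cap L$ and $v\in A\cap R$,

$$2(2s+1)\le f_\eta(A\cap L)+f_\eta(A\cap R)\le f_\eta(A)+2s=4s+1.$$

This case is impossible. ∎

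### Detailed Proof of Lemma 3

Fix a separation $(L,S,R)$ of $G$ with $X\subseteq L\cup S$, $Y\subseteq R\cup S$ and $|S|=\kappa_G(X,Y)$. Cells range over the formal disjoint union $\mathcal P\sqcup\mathcal Q$. Write $P(z)$ and $Q(z)$ for the two cells containing a node $z$. If $C$ is one of them, write $\bar C(z)$ for the other.

For $C\in\mathcal P$, put $\operatorname{win}(C)=C\cap L$ and $\operatorname{loss}(C)=C\cap R$. For $C\in\mathcal Q$, exchange $L$ and $R$. Fix $\varepsilon>0$ and set

$$s_C=|C\cap S|+\varepsilon,\qquad b_C=|\operatorname{loss}(C)|+s_C.$$

Thus $b_C>|C\setminus\operatorname{win}(C)|$. A node is a win for one of its cells exactly when it is a loss for the other. So every nonnegative function $g$ on cells satisfies

$$\sum_C\ \sum_{z\in\operatorname{win}(C)}g(\bar C(z))=\sum_C|\operatorname{loss}(C)|\,g(C)\le\sum_Cb_C\,g(C).\tag{1}$$

**Step 1: Two survival sequences.** Put $p_C(0)=q_C(0)=1$ and

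$$p_C(i+1)=\min\Big\{1,\ \frac1{3b_C}\sum_{z\in\operatorname{win}(C)}p_{\bar C(z)}(i)\Big\},$$

$$q_C(i+1)=\min\Big\{1,\ \frac1{3b_C}\Big(4s_C+\sum_{z\in\operatorname{win}(C)}q_{\bar C(z)}(i)\Big)\Big\}.$$

By induction, both sequences are nonincreasing and $0\le p_C\le q_C\le1$. By (1),

$$\sum_Cb_C\,p_C(i+1)\le\frac13\sum_Cb_C\,p_C(i),$$

so $p_C(i)\to0$. Hence $\mu_C(i)=p_C(i)-p_C(i+1)$ is a probability distribution on $\{0,1,\dots\}$ with tail $p_C$. For any cells $P,Q$,

$$\sum_i\mu_Q(i)\,p_P(i)+\sum_i\mu_P(i)\,p_Q(i+1)=1.\tag{2}$$

Indeed, for independent $\xi\sim\mu_P$ and $\zeta\sim\mu_Q$, the two sums are $\Pr[\xi\ge\zeta]$ and $\Pr[\xi<\zeta]$.

If $\operatorname{loss}(C)=\emptyset$, then $b_C=s_C$ and so $q_C\equiv1$. This applies to the $\mathcal P$-cells in $X$ and the $\mathcal Q$-cells in $Y$.

**Step 2: Joined cells.** We claim that if $C,C'$ are joined cells of the same partition, then

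$$p_C(i)\le q_{C'}(i)\quad\text{for all } i.\tag{3}$$

We use induction on $i$, for both partitions together. The case $i=0$ is clear. For the step, assume $C,C'\in\mathcal P$. The other case is symmetric.

Let $\theta=p_C(i+1)\in[0,1]$ and define

$$g(z)=\begin{cases}p_{Q(z)}(i)&z\in L,\\-3\theta&z\notin L,\end{cases}\qquad g'(z)=\begin{cases}q_{Q(z)}(i)&z\in L,\\1&z\in S,\\-3\theta&z\in R.\end{cases}$$

The recursion gives $\sum_{z\in C\cap L}p_{Q(z)}(i)\ge3\theta b_C\ge3\theta|C\setminus L|$. So $g$ has nonnegative mean on $C$.

Every edge $zz'$ of $G$ satisfies $g(z)\le g'(z')$:

- If $z\notin L$ or $z'\in S$, this is immediate.
- If $z,z'\in L$, it is the induction hypothesis for the joined cells $Q(z),Q(z')$.
- The case $z\in L$, $z'\in R$ does not occur.

By (U), $g'$ has nonnegative mean on $C'$. That is,

$$|C'\cap S|+\sum_{z\in C'\cap L}q_{Q(z)}(i)\ge3\theta\,|C'\cap R|.$$

Add $3s_{C'}$ to both sides, and use $s_{C'}\ge|C'\cap S|$ and $\theta\le1$. This gives

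$$4s_{C'}+\sum_{z\in C'\cap L}q_{Q(z)}(i)\ge3\theta\, b_{C'}.$$

Hence $q_{C'}(i+1)\ge\theta$, which proves (3).

**Step 3: The sequences are close.** Let $d_C=\sup_i\big(q_C(i)-p_C(i)\big)$. Subtracting the two recursions gives

$$3b_Cd_C\le4s_C+\sum_{z\in\operatorname{win}(C)}d_{\bar C(z)}.$$

Summing over all cells and using (1), we obtain

$$\sum_Cb_Cd_C\le2\sum_Cs_C.\tag{4}$$

**Step 4: A fractional separator of $\widehat G$.** For a node $z$ with cells $P,Q$, put

$$\alpha(z)=\sum_i\mu_Q(i)\,q_P(i),\qquad\beta(z)=\sum_i\mu_P(i)\,q_Q(i+1),$$

and give $z$ the weight $\ell(z)=\alpha(z)+\beta(z)-1$. By (2),

$$\ell(z)=\sum_i\mu_Q(i)\,(q_P-p_P)(i)+\sum_i\mu_P(i)\,(q_Q-p_Q)(i+1)\ \ge\ 0.\tag{5}$$

By Step 1, $\alpha=1$ on $X$ and $\beta=1$ on $Y$.

Let $zz'$ be an edge of $\widehat G$, where $z$ has cells $P,Q$ and $z'$ has cells $P',Q'$. By (3), $q_Q\ge p_{Q'}$ and $q_{P'}\ge p_P$. Applying (2) to $P$ and $Q'$ gives

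$$\beta(z)+\alpha(z')\ge\sum_i\mu_P(i)\,p_{Q'}(i+1)+\sum_i\mu_{Q'}(i)\,p_P(i)=1.$$

So every path $z_1,\dots,z_k$ from $X$ to $Y$ in $\widehat G$ has weight

$$\sum_j\ell(z_j)=\alpha(z_1)+\beta(z_k)+\sum_{j<k}\big(\beta(z_j)+\alpha(z_{j+1})\big)-k\ \ge\ 1.$$

Since the weights are nonnegative, $\kappa_{\widehat G}(X,Y)\le\sum_z\ell(z)$.

**Step 5: Its total weight.** Let $i_C$ be the least $i$ with $p_C(i+1)<1$. Then $p_C(i)=q_C(i)=1$ for all $i\le i_C$. Dropping the vanishing terms in (5) gives

$$\ell(z)\le d_P\,p_Q(i_P)+d_Q\,p_P(i_Q).$$

Summing over $z$ and grouping by cells,

$$\sum_z\ell(z)\le\sum_Cd_C\sum_{z\in C}p_{\bar C(z)}(i_C).$$

In the inner sum, the wins of $C$ contribute less than $3b_C$, because $p_C(i_C+1)<1$. The other nodes of $C$ contribute at most $b_C$. There are at most $2n$ cells, so $\sum_Cs_C\le2|S|+2n\varepsilon$. By (4),

$$\kappa_{\widehat G}(X,Y)\le4\sum_Cb_Cd_C\le8\sum_Cs_C\le16|S|+16n\varepsilon.$$

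Letting $\varepsilon\to0$ completes the proof. ∎

### Detailed Proof of Lemma 4

The group $\Gamma=\Delta\times K$ acts on the nodes. The element $(g,c)$ sends

$$u_x\mapsto u_{x+g},\qquad v_y\mapsto v_{y+g+c},\qquad(a,r,\sigma)\mapsto(a,\,r+c,\,\sigma+g|_a).$$

These maps are automorphisms of $G$ and of every $G^d$. The node orbits are $U$, $W$, and the sets $V_a$ of inner nodes with first coordinate $a$. The orbit of an ordered pair involving $W$ is specified by the following invariant, and likewise for the reversed pair:

| Pair | Invariant |
|---|---|
| $(v_y,v_{y'})$ | $y+y'$ |
| $(u_x,v_y)$ | the coset $x+y+K$ |
| $(v_y,(a,r,\sigma))$ | $a$ and $\sigma+(y+r)\vert_a$ |

For example, two pairs in the last row with equal invariants are related by $c=r+r'$ and $g=y+y'+c$.

Define an involution $O\mapsto O^*$ on pair orbits. It adds $\tau$ to the coset of each orbit in $U\times W$ or $W\times U$, and it fixes all other orbits. It preserves orbit sizes.

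**Claim.** On the union of any three node orbits, not necessarily distinct, there is a permutation $f$ that preserves each node orbit and sends each pair orbit $O$ in that union to $O^*$.

If $U$ and $W$ are not both among the three, take the identity. Otherwise at most one of the three has the form $V_a$. Choose $\tau'\in\tau+K$ vanishing on $I_a$, or $\tau'=\tau$ if there is no such $a$. Let $f(v_y)=v_{y+\tau'}$ and let $f$ fix all other nodes. The table shows that $f$ has the required property.

Now say that $(z',w')$ *matches* $(z,w)$ if $(z,w)\in O$ and $(z',w')\in O^*$ for some orbit $O$. Take such pairs and any node orbit $F$. Apply the claim to $F$ and the orbits of $z$ and $w$. Some $\gamma\in\Gamma$ sends $(fz,fw)$ to $(z',w')$. The map $t\mapsto t'=\gamma ft$ permutes $F$. Moreover, $(z',t')$ matches $(z,t)$, and $(t',w')$ matches $(t,w)$. Combining these maps over all $F$ gives a bijection of the whole node set with the same property.

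Matching pairs have equal initial colors, both when $G$ is compared with itself and when $G^0$ is compared with $G^\tau$. By induction, the bijections show that they have equal colors in every round. The pair $(u_0,v_\tau)$ matches $(u_0,v_0)$, which gives the first assertion. The second follows because $|O^*|=|O|$. ∎

### Detailed Proof of Theorem 5

**Construction.** Let $I=\{1,\dots,h\}\times\{0,1\}$ and $\Delta=\mathbb F_2^I$. Put

$$K=\{r:r_{i,0}=r_{i,1}\text{ for all }i\},\qquad\tau_{i,0}=0,\quad\tau_{i,1}=1.$$

The template consists of $2^{h+1}$ disjoint complete binary trees of depth $h$. A node with address $a_1\cdots a_j\in\{0,1\}^j$ has the view $\{(i,a_i):i\le j\}$. The leaves are both the entries and the exits.

A view contains at most one coordinate for each $i$, so $\tau$ agrees on it with some vector of $K$. Thus $\tau$ is hidden. By Lemma 4, the non-adjacent pairs $(u_0,v_0)$ and $(u_0,v_\tau)$ have the same color in the lift $G$.

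The lift has $2\cdot4^h=M$ terminals. Its inner nodes form $2^{h+1}|K|=M$ complete 4-ary trees of depth $h$, one for each template tree and each $r\in K$. So it has $\Theta(16^h)$ nodes. Every terminal has a neighbor in every tree, and every leaf has $2^{h+1}$ terminal neighbors.

After any one node is deleted, an intact tree connects all remaining terminals. Every remaining inner node can still descend to a leaf and from there reach a terminal. Hence $G$ is biconnected, and so are $G^0$ and $G^\tau$.

**The two subtrees.** Fix a pair $(u_0,v_y)$ and a tree with index $r$. Call $(a,r,\sigma)$ *red* if $\sigma=0$, *blue* if $\sigma=(y+r)|_a$, and *shared* if it is both. The red nodes form a complete binary tree of depth $h$ containing the root, and so do the blue nodes. Within this tree, $u_0$ is adjacent exactly to the red leaves and $v_y$ exactly to the blue leaves.

A shared node at depth $i-1$ has two children in each template direction $j\in\{0,1\}$. If $(y+r)_{i,j}=0$, one of them is shared and the other is uncolored. Otherwise one is only red and the other is only blue.

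**Many paths for $y=\tau$.** For each $i$, exactly one of the two bits $(\tau+r)_{i,j}$ vanishes. The shared nodes therefore form a root-to-leaf path with $h+1$ nodes.

The shared leaf is a common neighbor of $u_0$ and $v_\tau$. Every other shared node has a red-only child and a blue-only child. Descending from these to a red leaf and a blue leaf gives a $u_0$–$v_\tau$ path through that node. The subtrees used are pairwise disjoint. Summing over all trees gives $\kappa(u_0,v_\tau)\ge M(h+1)$.

**A small separator for $y=0$.** If $r\ne0$, let $i$ be least with $r_{i,0}=r_{i,1}=1$. All $2^{i-1}$ red nodes at depth $i-1$ are shared, and none has a shared child. Delete them. Each red leaf then lies in a detached subtree that contains no blue node. If $r=0$, delete all $2^h$ red leaves.

A given $i$ arises for a fraction $2^{-i}$ of the trees, and $r=0$ for a fraction $2^{-h}$. The number of deleted nodes is therefore

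$$M\Big(\sum_{i=1}^h2^{-i}2^{i-1}+2^{-h}2^h\Big)=M(h/2+1).$$

Also delete the $M-2$ terminals other than $u_0$ and $v_0$. A remaining $u_0$–$v_0$ path would join a red leaf to a blue leaf within one tree, which is impossible. Hence $\kappa(u_0,v_0)\le M(h/2+2)-2$. This proves (a).

**Part (b).** The graphs $G^0$ and $G^\tau$ are equivalent by Lemma 4. In $G^\tau$, the edge $u_0v_\tau$ has $\kappa\ge M(h+1)$.

In $G^0$, the added edges form the $\Gamma$-orbit of $u_0v_0$. The set deleted above meets every $u_0$–$v_0$ path except the edge itself, so these edges have $\kappa\le M(h/2+2)$. Every other edge has an inner endpoint, whose degree is at most $2^{h+1}+1\le M$. ∎

### Detailed Proof of Corollary 6

Use the graphs of Theorem 5(b) with $c=M(h+1)$. Since $h\ge3$, we have $c>M(h/2+2)$. So no retained triple of distinct nodes in $G^0$ contains an edge.

Let $r^*\in K$ be the vector supported on $\{(h,0),(h,1)\}$, and consider the triple $u_0,v_\tau,v_{\tau+r^*}$ in $G^\tau$. The two pairs containing $u_0$ are edges in the same orbit, so both have $\kappa\ge c$.

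In each tree, the blue subtrees of $v_\tau$ and $v_{\tau+r^*}$ agree at depth $h-1$ and have disjoint leaves. This gives $2^{h-1}\ge h+1$ disjoint paths per tree between these two terminals. The triple is therefore retained.

Thus some adjacent pair of $G^\tau$ receives more than two messages, while every adjacent pair of $G^0$ receives exactly two. One round distinguishes the graphs. ∎

### Detailed Proof of Theorem 7

Let $e=1$ if $u$ and $v$ are adjacent, and $e=0$ otherwise. In every undirected graph,

$$\kappa(N[u],N[v])=\kappa(u,v)+e.\tag{6}$$

To see this, shorten each path from $N[u]$ to $N[v]$ until it meets $N[u]$ only at its first node and $N[v]$ only at its last. Such a path contains $u$ or $v$ only if $e=1$ and it consists of that node alone. The other paths extend to $u$–$v$ paths of length at least two, and the maximum number of internally disjoint such paths is $\kappa(u,v)-e$. Conversely, the interiors of such a family can be combined with the $2e$ one-node paths.

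Let $\widehat G$ be the relaxation with respect to $\mathcal P_u,\mathcal Q_v$, and put $\widehat\kappa=\kappa_{\widehat G}(u,v)$. The color $\omega(u,v)$ determines all sizes $|P\cap Q|$, which cells are joined, and the cells of $u$ and $v$. It therefore determines $(\widehat G,u,v)$ up to isomorphism, and hence determines $\widehat\kappa$. Since $G\subseteq\widehat G$, we have $\kappa_G(u,v)\le\widehat\kappa$.

Because $\{u\}\in\mathcal P_u$, the set $N[u]$ is a union of $\mathcal P_u$-cells and is the same in $G$ and $\widehat G$. The same holds for $N[v]$ and $\mathcal Q_v$. Lemma 3 and (6) now give $\widehat\kappa+e\le16(\kappa_G(u,v)+e)$. ∎

### Detailed Proof of Theorem 8

**Part (a).** Suppose $\psi_G(u,v)=\psi_H(u',v')$, and apply Lemma 2 in $G$ to $\mathcal P_u,\mathcal Q_v$. By symmetry, assume that it gives a union $A$ of $\mathcal P_u$-cells.

Let $A'$ be the union of the cells of $\mathcal P_{u'}$ with the same colors. Corresponding cells have equal sizes and are joined in the same way. Hence $u'\in A'$, $v'\notin N[A']$ and $|\partial A'|=|\partial A|$. The set $\partial A'$ separates $u'$ from $v'$, so $\kappa_H(u',v')\le2\kappa_G(u,v)^2$.

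**Part (b): construction.** Take four disjoint terminal sets $U_0,U_1,W_0,W_1$ of size $k$. Put $U=U_0\cup U_1$ and $W=W_0\cup W_1$. For each $i\in\{0,1\}$, add $k$ *gadgets of type $i$*, each consisting of:

- a *link* adjacent to $a$ and $b$, for every $(a,b)\in U_0\times U_1$;
- a *port* for every $a\in U_{1-i}$, adjacent to the $k$ links of the gadget that are adjacent to $a$;
- links and ports built in the same way from $W_0,W_1$;
- all edges between its $k$ ports on the $U$ side and its $k$ ports on the $W$ side.

The graph has $\Theta(k^3)$ nodes. Each gadget is connected and adjacent to every terminal. Each link has two terminal neighbors, and each port has at least two links. So deleting one node leaves the graph connected.

**Path counts.** Fix $u\in U_0$, $v\in W_1$ and $v'\in W_0$. In a gadget of type $0$, the links of $u$ lead to $k$ different ports, and so do those of $v'$. Each such gadget supplies $k$ disjoint paths, so $\kappa(u,v')\ge k^2$.

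For $(u,v)$, first delete the other $4k-2$ terminals. The interior of any remaining $u$–$v$ path lies in one gadget. In type $1$ it must use the port of $u$, and in type $0$ it must use the port of $v$. Deleting these $2k$ ports shows that $\kappa(u,v)\le6k$.

**Equal colors.** Let $\Gamma$ be the group of automorphisms generated by:

- all permutations within each of $U_0,U_1,W_0,W_1$, extended to links and ports;
- a map that exchanges the indices $0$ and $1$ on terminals and gadgets simultaneously.

This group is transitive on $U$ and on $W$. Give all of $U\times W$ one label and all of $W\times U$ another. Label every other pair by its $\Gamma$-orbit. The labels determine $\psi^0$. By induction, it suffices to show that each of the eight aggregations, applied to labels, depends only on the label of the target pair.

For a label that is a single orbit, this follows from symmetry. Consider a target $(a,b)\in U\times W$. The label of $(b,a)$ is constant. By transitivity, so are the two diagonal labels and the two multisets over $V$.

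For the multiset of labels of $(a,t)$ with $t\in N(b)$, note that $N(b)$ consists of exactly $k$ links on the $W$ side of every gadget. The permutations of $W_0$ and $W_1$ fix $a$ and act transitively on the $W$-side links of each gadget. So this multiset does not depend on $b$. By transitivity on $U$, it does not depend on $a$ either. The remaining multiset and the targets in $W\times U$ are handled symmetrically.

Hence $\psi$ is constant on $U\times W$, and in particular $\psi(u,v)=\psi(u,v')$. ∎

### Detailed Proof of Theorem 9

Let $F$ be an $\mathbb F_2$-vector space with $k$ elements. Put $I=F\times F$ and $\Delta_{(a,b)}=F/\{0,a+b\}$. Identify $r\in F$ with the vector whose every coordinate is the class of $r$, and let $K$ be the set of these vectors. The coordinates with $a=b$ show that $|K|=k$.

The template has a left copy of $F$ as its entries, a right copy as its exits, and all arcs from left to right. The left node $a$ has view $\{a\}\times F$, and the right node $b$ has view $F\times\{b\}$. The lift is acyclic.

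Let $\tau_{(a,b)}$ be the class of $a$, which is also the class of $b$. On the view of the left node $a$, the vector $\tau$ agrees with $a\in K$. On the view of the right node $b$, it agrees with $b\in K$. So $\tau$ is hidden, and Lemma 4 gives $\chi(u_0,v_0)=\chi(u_0,v_\tau)$.

The directed paths from $u_0$ to $v_y$ are exactly

$$u_0\to(a,r,0)\to(b,r,(y+r)|_b)\to v_y\qquad\text{with }(y+r)_{(a,b)}=0.$$

The maximum number of internally disjoint ones is therefore the sum, over $r\in K$, of the matching number of the bipartite graph formed by these pairs $(a,b)$.

For $y=0$, the condition is $r\in\{0,a+b\}$. This graph contains the perfect matching $b=a+r$, so the sum is $k^2$.

For $y=\tau$, the condition is $a+r\in\{0,a+b\}$, that is, $a=r$ or $b=r$. This graph is a double star with matching number $2$, so the sum is $2k$. ∎
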